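# A Short Proof That the Fundamental Limitations in Feedback Communication, Estimation, and Control Coincide over Finite-Order Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Elia studied scalar Gaussian channels with stable, minimum-phase, finite-order memory, started at rest. They showed that an optimal linear Gaussian feedback code contains a Kalman filter (KF), and that its information rate is both the decay rate of a Cramér–Rao bound (CRB) and a Bode integral (BI). They also showed that the optimal finite-horizon tradeoffs in communication, in control, and in the estimation of a Gaussian message coincide. We give a short, self-contained proof. The finite-horizon identities come from one quadratic form. For an observable encoder with no eigenvalue on the unit circle, the steady state follows by squeezing the error covariance between a constant-gain controller and a CRB on a subspace. No theorem on Riccati equations or Bode integrals is used. The steady-state BI is that of the sensitivity from the noise to the innovation. One formula in the original has the channel output in place of the innovation; we show that this version is false and give the exact correction.

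## I. Introduction

Gaussian channels with noiseless feedback have been studied with three sets of tools. *Estimation* underlies the code of Schalkwijk and Kailath [2], which repeatedly sends the receiver's current error. *Information theory* gave the finite-horizon capacity formula of Cover and Pombra [3], attained by a linear Gaussian structure (the CP structure). *Control* entered through the work of Elia [4], who identified a code's rate with a Bode integral, and of Yang, Kavčić and Tatikonda [5], who used a KF to summarize the feedback.

Liu and Elia [1] joined the three views. Their channel is the one in the abstract, and their encoder is a linear system $(A,C)$ whose Gaussian initial state is the message. Their main theorem is spread over several statements and has four parts.

1. *Necessity of the KF* ([1, Props. 1, 2, Sec. VI-A]; Propositions 1 and 2 below). For a fixed encoder, the rate does not depend on the feedback and the power is minimized by a KF. The resulting loop is also an optimal estimator and an optimal regulator.
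2. *Equality of the limitations* ([1, Prop. 3]; Proposition 3). Under linear feedback, the mutual information equals the finite-horizon BI and $-\frac12\log\det\mathrm{CRB}$. The least power equals the least prediction error.
3. *Equality of the tradeoffs* ([1, Lemma 1, Sec. VII-C]; Proposition 4). With a Gaussian message in the estimation problem, all three finite-horizon tradeoffs are given by the CP capacity. Nonlinear designs do no better.
4. *Steady state* ([1, Props. 8, 9]; Proposition 5). If $(A,C')$ is observable and $A$ has no eigenvalue on the unit circle, the loop converges. The common rate is the logarithm of the degree of instability of $A$.

Most of the machinery in [1] serves part 4. The system is block-diagonalized by a Sylvester equation, which requires $A$ to share no eigenvalue with the channel. A convergence criterion of Gallivan, Rao and Van Dooren [6] is then verified. The theory of stabilizing Riccati solutions [7], the all-pass property of cheap control, and the Bode formula of [4] finish the argument.

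We know of no other proof of the whole theorem, but several works treat parts of it. The closest is by Su and Han [8, Thm. 2.1]. They obtain the limiting rate and power by rescaling the message's posterior precision by $A^{-t}$. Their noise is stationary, and every eigenvalue of $A$ must be unstable. Fang and Zhu [9] also exclude stable eigenvalues, and they quote the convergence of the KF. General convergence results for Riccati recursions appear in [10] and [11]; the latter uses a closed form like (7) below, assuming invertible dynamics and distinct Lyapunov exponents. Rawlings, Quah and Müller [12] avoid Riccati algebra in the related question of filter stability.

Our proof uses Gaussian conditioning, basic properties of entropy, and linear algebra. For part 4 we write down the limit and bound the error covariance from both sides. The *control* problem gives the upper bound, because the KF does at least as well as a constant gain. The *estimation* problem gives the lower bound, because confining the message to a subspace can only lower the CRB. No change of coordinates is needed, and stable, repeated or zero eigenvalues need no separate treatment.

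Many of the ingredients are known. Comparison with a constant gain is classical [7], [13], as are the inverse-Gramian form of the limit and the reflection of unstable poles (cf. [4], [8]). The rescaling is that of [8], applied here to a subspace. In Proposition 4, the regression step follows [3], and the perturbation and realization follow [1]. The finite-horizon sections thus shorten and reorganize standard arguments. What we have not seen elsewhere is the two-sided bound of Section VII.

The proof also allows nonlinear feedback in part 1 and removes the eigenvalue separation assumption from part 4. The misstated formula mentioned in the abstract is treated in the Appendix. We do not address the additional structural properties in [1, Sec. VIII], or the infinite-horizon capacity, which [1] leaves open (see [8], [14], [15]).

Section II illustrates the method on a memoryless channel. Sections III and IV set up the channel and its capacity. Section V proves part 1, Section VI proves parts 2 and 3, and Section VII proves part 4.

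**Notations:** Time starts at $0$, and $y^t:=(y_0,\dots,y_t)'$, where a prime denotes transpose. We drop the superscript when it is the horizon $T$. The covariance of a random vector $y$ is $K_y$. Symmetric matrices are compared in the positive semidefinite order. A matrix is *stable* if its eigenvalues lie in the open unit disc. Its *degree of instability* is $DI(A):=\prod\max(1,|\lambda|)$, taken over the eigenvalues with multiplicity.

## II. Motivating example: the memoryless channel

Let $y_t=u_t+N_t$ with unit white Gaussian noise. Send $u_t=ca^tW-\hat r_t$, where $W\sim\mathcal N(0,1)$, $|a|>1$, $c\ne0$, and $\hat r_t$ depends on past outputs. The receiver can add $\hat r_t$ back. So, whatever the feedback, the posterior precision of $W$ given $y^{t-1}$ is
$$J_t=1+c^2\sum_{\tau<t}a^{2\tau}.$$
The information received is $\frac12\log J_t$, the CRB is $1/J_t$, and the least power at time $t$ is $c^2a^{2t}/J_t$. Since $a^{-2t}J_t\to c^2/(a^2-1)$, the power tends to $\mathcal P=a^2-1$ and the rate tends to $\log|a|=\frac12\log(1+\mathcal P)$.

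Only the last step fails to generalize directly, because rescaling by $A^{-t}$ diverges when $A$ has a stable mode. We shall rescale the unstable directions alone. This gives one inequality, and a constant gain gives the other.

## III. Channel model

The channel is
$$s_{t+1}=Fs_t+Gu_t,\qquad y_t=H's_t+u_t+N_t,\qquad s_0=0. \tag{1}$$
Here $u_t$ and $y_t$ are scalar, the $N_t$ are i.i.d. $\mathcal N(0,1)$, and both $F$ and $F-GH'$ are stable. The last condition is the minimum-phase assumption.

In matrix form, $y=\mathcal Z^{-1}u+N$, where $\mathcal Z$ is lower triangular with unit diagonal. Multiplying by $\mathcal Z$ gives the equivalent colored-noise channel $\mathcal Zy=u+\mathcal ZN$.

A *design* consists of a message $W$ independent of the noise, together with square-integrable inputs $u_t=f_t(W,y^{t-1})$. Its power, innovations and finite-horizon BI are
$$P_u:=\frac{\mathbf E\|u\|^2}{T+1},\qquad e_t:=y_t-\mathbf E(y_t|y^{t-1}),\qquad \mathrm{BI}_T:=\tfrac12\log\det K_y .$$
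We write $K_{e,t}:=\mathbf Ee_t^2$. The directed information is $I(u\to y):=\sum_{t\le T} I(u^t;y_t|y^{t-1})$.

We use the following fact, which is immediate by induction on $t$.

**(C)** Suppose that, for every $t$, $\alpha_t-\beta_t$ is a function of $\alpha^{t-1}$. Then $\alpha^t$ and $\beta^t$ determine each other. If the two processes are integrable, they therefore have the same innovations.

## IV. The finite-horizon capacity and the CP structure

### A. The CP structure

A *CP design* has $u=BN+v$, where $B$ is strictly lower triangular and $v$ is a centered Gaussian vector independent of $N$. For $\mathcal P>0$ and $\mathcal R\ge0$, define over CP designs
$$C_T(\mathcal P):=\sup\Big\{\frac{\mathrm{BI}_T}{T+1}:P_u\le\mathcal P\Big\},\qquad P_T(\mathcal R):=\inf\Big\{P_u:\frac{\mathrm{BI}_T}{T+1}\ge\mathcal R\Big\}.$$
These are the capacity of [3] and its inverse, as used in [1].

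Substituting $N=y-\mathcal Z^{-1}u$ gives $(I+B\mathcal Z^{-1})u=v+By$. Hence
$$u=\Gamma W+\mathcal Gy, \tag{2}$$
where $W$ is standard Gaussian, $\Gamma W=(I+B\mathcal Z^{-1})^{-1}v$, and $\mathcal G$ is strictly lower triangular. Conversely, (2) gives $u=(I-\mathcal G\mathcal Z^{-1})^{-1}(\Gamma W+\mathcal GN)$. So the CP designs are exactly the inputs (2).

### B. A chain of inequalities

**Lemma 1.** *Every design satisfies*
$$I(W;y)=I(u\to y)\le\tfrac12\sum_{t=0}^T\log K_{e,t}\le \mathrm{BI}_T. \tag{3}$$
*If $W$ is a standard Gaussian vector and $\hat W(y)$ is an estimate with finite error matrix $\mathrm{MSE}:=\mathbf E(W-\hat W)(W-\hat W)'$, then also*
$$-\tfrac12\log\det\mathrm{MSE}\le I(W;y). \tag{4}$$
*Equality holds throughout if $(W,y)$ is jointly Gaussian and $\hat W=\mathbf E(W|y)$.*

**Proof:** The variable $y_t-N_t$ is a function of $u^t$, which is a function of $(W,y^{t-1})$, and $N_t$ is independent of $(W,y^{t-1})$. So both informations equal $\sum_t[h(y_t|y^{t-1})-h(N_t)]$.

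A Gaussian law maximizes entropy for given second moments. Therefore
$$h(y_t|y^{t-1})\le h(e_t)\le\tfrac12\log(2\pi eK_{e,t}),\qquad h(W|y)\le h(W-\hat W)\le\tfrac12\log\det(2\pi e\,\mathrm{MSE}).$$
These give the first inequality in (3), and (4). By Gram–Schmidt, $\det K_y$ is the product of the error variances of the best affine one-step predictors. The $t$th of these is at least $K_{e,t}$, which completes (3).

In the Gaussian case, conditional means are affine and their errors are Gaussian and independent of the data. Every step is then an equality. ∎

## V. Necessity of the KF

### A. The three systems

**Coding structure $\mathbb S$.** Let $W\sim\mathcal N(0,I_{n+1})$ and
$$x_t=A^tW,\qquad r_t=C'x_t,\qquad u_t=r_t-\hat r_t. \tag{5}$$
The *feedback generator* produces $\hat r_t$ as any square-integrable function of $y^{t-1}$. In [1] it is linear. We assume:

**(A1)** $(A,C')$ is observable.

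Let $C_{T,n}(\mathcal P)$ be the supremum of $I(W;y)/(T+1)$ over such schemes with $P_u\le\mathcal P$. Let $P_{T,n}(\mathcal R)$ be the infimum of $P_u$ over those with rate at least $\mathcal R$.

**Estimation system.** Pass $r$ through the channel without feedback, obtaining $\bar y:=\mathcal Z^{-1}r+N$. Put
$$\mathbb A:=\begin{bmatrix}A&0\\GC'&F\end{bmatrix},\quad \mathbb C:=\begin{bmatrix}C\\H\end{bmatrix},\quad \mathbb D:=\begin{bmatrix}C\\0\end{bmatrix},\quad M_0:=\begin{bmatrix}I\\0\end{bmatrix},\quad M_{t+1}:=\mathbb AM_t .$$
The joint state of source and channel is $\bar{\mathbb X}_t=M_tW$. Thus $r_t=\mathbb D'\bar{\mathbb X}_t$ and $\bar y_t=h_t'W+N_t$, where $h_t:=M_t'\mathbb C$.

**Control system.** A controller chooses the vector $a_t$ as any function of the measurements $\eta^t$ in
$$\mathbb X_{t+1}=\mathbb A\mathbb X_t-a_t,\qquad \eta_t=\mathbb C'\mathbb X_t+N_t,\qquad u_t=\mathbb D'\mathbb X_t,\qquad \mathbb X_0=M_0W. \tag{6}$$
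Its aim is to minimize $P_u$, with no charge for $a_t$ (cheap control).

All three systems are governed by the matrices
$$J_t:=I+\sum_{\tau<t}h_\tau h_\tau',\qquad \Sigma_t:=M_tJ_t^{-1}M_t'. \tag{7}$$

*Remark 1.* The proofs in this section use neither (A1) nor the constancy of $C$. They hold unchanged if $C$, and with it $\mathbb A,\mathbb C,\mathbb D$, depends on $t$. Taking $A=I$ and letting $C_t'$ be row $t$ of $\Gamma$, they cover every CP design (2).

### B. The posterior of the message

Let $\mathrm{MMSE}_t$ be the error covariance of $\mathbf E(W|y^t)$, with $\mathrm{MMSE}_{-1}=I$. Let $\mathcal I_t:=-\mathbf E\,\nabla_w^2\log p(W,y^t)$ be the Bayesian Fisher information matrix, and let $\mathrm{CRB}_t:=\mathcal I_t^{-1}$.

**Proposition 1.** *In $\mathbb S$, for every feedback generator,*
$$\mathrm{MMSE}_t=\mathrm{CRB}_t=J_{t+1}^{-1},\qquad I(W;y^t)=\tfrac12\log\det J_{t+1}.$$

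**Proof:** We have $\bar y_\tau=y_\tau+(\mathcal Z^{-1}\hat r)_\tau$, and the last term is a function of $y^{\tau-1}$. With $\bar y_\tau$ read as this function of $y^\tau$, the joint density is
$$p(w,y^t)\propto\exp\Big(-\tfrac12\|w\|^2-\tfrac12\sum_{\tau\le t}(\bar y_\tau-h_\tau'w)^2\Big).$$
The exponent is quadratic in $w$, with constant Hessian $-J_{t+1}$. Hence $\mathcal I_t=J_{t+1}$, and the posterior of $W$ is Gaussian with covariance $J_{t+1}^{-1}$. Subtracting its entropy from $h(W)$ gives the mutual information. ∎

### C. The optimal feedback generator

For symmetric $P$ with $K(P)\ne0$, define
$$K(P):=1+\mathbb C'P\mathbb C,\qquad L(P):=\frac{\mathbb AP\mathbb C}{K(P)},\qquad \mathrm{Ric}(P):=\mathbb AP\mathbb A'-K(P)L(P)L(P)'.$$
Completing the square gives, for every vector $\ell$,
$$(\mathbb A-\ell\mathbb C')P(\mathbb A-\ell\mathbb C')'+\ell\ell'=\mathrm{Ric}(P)+K(P)\,(\ell-L(P))(\ell-L(P))'. \tag{8}$$
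Let $L_t:=L(\Sigma_t)$, with upper and lower blocks $L_{1,t}$ and $L_{2,t}$. The *KF generator* is the linear system, started at zero,
$$\eta_t=y_t-H'\hat s_t,\qquad \hat x_{t+1}=A\hat x_t+L_{1,t}\eta_t,\qquad \hat s_{t+1}=F\hat s_t+L_{2,t}\eta_t,\qquad \hat r_t=C'\hat x_t. \tag{9}$$

**Proposition 2.** *i) The following three processes are identical:*

- *the prediction error $\bar{\mathbb X}_t-\mathbf E(\bar{\mathbb X}_t|\bar y^{t-1})$ in the estimation system;*
- *the vector $(x_t-\hat x_t,\ s_t-\hat s_t)$ in $\mathbb S$ with the generator (9);*
- *the state of (6) under the controller $a_t=L_t\eta_t$.*

*Their covariance is $\Sigma_t$. Moreover $\eta_t=e_t$, $K_{e,t}=K(\Sigma_t)$, and $\Sigma_{t+1}=\mathrm{Ric}(\Sigma_t)$.*

*ii) For fixed $(A,C)$, every generator and every controller has $\mathbf Eu_t^2\ge\mathbb D'\Sigma_t\mathbb D$. Equality holds if and only if $u_t$ agrees almost surely with its value in i).*

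*iii) Every scheme attaining $C_{T,n}(\mathcal P)$ or $P_{T,n}(\mathcal R)$ uses the KF generator. In the sense of Remark 1, so does every CP design attaining $C_T(\mathcal P)$ or $P_T(\mathcal R)$.*

**Proof:** i) By (C), $y$ and $\bar y$ carry the same information and have the same innovations. Put $\hat{\mathbb X}_t:=\mathbf E(\bar{\mathbb X}_t|\bar y^{t-1})$. By Proposition 1 its error has covariance $\Sigma_t$.

The innovation $e_t=\mathbb C'(\bar{\mathbb X}_t-\hat{\mathbb X}_t)+N_t$ is independent of $\bar y^{t-1}$ and has variance $K(\Sigma_t)$. Also $\mathbf E\,\bar{\mathbb X}_{t+1}e_t=\mathbb A\Sigma_t\mathbb C$. Gaussian conditioning therefore gives
$$\hat{\mathbb X}_{t+1}=\mathbb A\hat{\mathbb X}_t+L_te_t .$$
So the error obeys (6) with $\eta_t=e_t$ and $a_t=L_t\eta_t$. Subtracting (9) from (1) and (5) gives the same recursion and the same initial state. Finally, take covariances in $\mathbb X_{t+1}=(\mathbb A-L_t\mathbb C')\mathbb X_t-L_tN_t$ and apply (8). This gives $\Sigma_{t+1}=\mathrm{Ric}(\Sigma_t)$.

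ii) Under any generator, $r_t-u_t$ is a function of $\bar y^{t-1}$, by (C). Under any controller, $\bar{\mathbb X}_t-\mathbb X_t$ is a function of $\eta^{t-1}$. Hence so are $\bar y_t-\eta_t$ and $r_t-u_t$, and (C) gives the same conclusion. In both cases, orthogonality yields
$$\mathbf Eu_t^2=\mathbb D'\Sigma_t\mathbb D+\mathbf E\big(r_t-u_t-\mathbf E(r_t|\bar y^{t-1})\big)^2 .$$

iii) Replacing any other generator by (9) keeps the rate, by Proposition 1, and strictly lowers the power, by ii). So the original scheme does not minimize power.

Nor can it maximize the rate. The optimal rate is positive, so a maximizer has some $h_\tau\ne0$. After the replacement, hold the linear generator fixed and multiply $C$ by $\theta>1$. For $\theta$ near $1$ the power constraint still holds, while $\det(I+\theta^2\sum_{\tau\le T} h_\tau h_\tau')$ has strictly increased. ∎

## VI. Connections among the limitations

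### A. Information and power

**Proposition 3.** *Fix $(A,C)$ in $\mathbb S$.*

*i) For every linear feedback generator,*
$$\begin{aligned}I(W;y)&=I(r;y)=I(u\to y)=\mathrm{BI}_T=\tfrac12\log\det\big(I+\mathcal Z^{-1}K_r(\mathcal Z^{-1})'\big)\\&=\tfrac12\sum_{t=0}^T\log K_{e,t}=\tfrac12\sum_{t=0}^T\log(1+\mathbb C'\Sigma_t\mathbb C)\\&=\tfrac12\log\det\mathcal I_T=-\tfrac12\log\det\mathrm{MMSE}_T=-\tfrac12\log\det\mathrm{CRB}_T .\end{aligned}$$

*ii) The least input power, the least average one-step prediction error of $r$, and the least cost in (6) all equal*
$$\frac1{T+1}\sum_{t=0}^T\mathbb D'\Sigma_t\mathbb D=\frac1{T+1}\sum_{t=0}^TC'A^t\,\mathrm{MMSE}_{t-1}\,(A^t)'C .$$

**Proof:** i) All signals are jointly Gaussian, so Lemma 1 holds with equality, with either $W$ or $r$ as the message. Propositions 1 and 2 supply $\mathcal I_T$, $\mathrm{CRB}_T$ and $K_{e,t}$. The common value does not depend on the generator, and the expression in $K_r$ is $\mathrm{BI}_T$ for the zero generator.

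ii) This is Proposition 2, together with $\mathbb D'M_t=C'A^t$. ∎

### B. The optimal tradeoffs

Each of the three problems trades a cost against a merit.

| Problem | Free choices | Cost | Merit |
|---|---|---|---|
| Communication | any design | input power $P_u$ | $I(u\to y)$ |
| Estimation | a square-integrable source $r=r(W)$ with $W$ a standard Gaussian vector; a predictor $\hat r_t(\bar y^{t-1})$; a smoother $\hat W(\bar y)$ | $\mathbf E\lVert r-\hat r\rVert^2/(T+1)$ | $-\frac12\log\det\mathrm{MSE}$, or $\frac12\sum_t\log K_{e,t}$ |
| Control | any design, with $u$ as the regulated output | $P_u$ | $\mathrm{BI}_T$ |

**Proposition 4.** *Let $\mathcal P>0$ and $\mathcal R\ge0$. In each of the three problems:*

*i) the supremum of the merit at cost at most $\mathcal P$ is $(T+1)C_T(\mathcal P)$;*

*ii) the infimum of the cost at merit at least $(T+1)\mathcal R$ is $P_T(\mathcal R)$.*

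*Both values are approached by $\mathbb S$ with $n=T$ and the KF generator. In particular, $C_{T,T}=C_T$ and $P_{T,T}=P_T$.*

*Remark 2.* The smoothing merit needs a Gaussian $W$, as in the model of [1]. For $T=0$ and $r_0=\sqrt{\mathcal P}\,W$ with equiprobable $W=\pm1$, the conditional mean is nonlinear. Its error is then below $1/(1+\mathcal P)$, so its merit exceeds $C_0(\mathcal P)$.

**Proof:** *Converse.* An estimation scheme defines a design with $u=r-\hat r$ and $y=\bar y-\mathcal Z^{-1}\hat r$. By (C), its cost and merits are unchanged. By Lemma 1, every merit of a design is at most $\mathrm{BI}_T$.

Given a design, let $B:=\mathbf E\,uN'$. This matrix is strictly lower triangular, because $u_t$ is independent of $N_\tau$ for $\tau\ge t$. The residual $v:=u-\mathbf Eu-BN$ is uncorrelated with $N$. The CP design with parameters $(B,K_v)$ thus has the same covariance of $(u,N)$. It has the same $\mathrm{BI}_T$ and no greater power.

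*Achievability.* Take a CP design $(B,K_v)$ of power $p$, and replace it by $(\theta B,\ \theta^2K_v+\epsilon I)$ with $\epsilon>0$. The new power is $\theta^2p+\epsilon$.

- For i), take $\epsilon=(1-\theta^2)\mathcal P$ and let $\theta\uparrow1$. The power constraint is preserved, and $\mathrm{BI}_T$ tends to its original value.
- For ii), take $\theta=1$ and let $\epsilon\downarrow0$. The matrix $K_y$ is no smaller than before, and the power tends to $p$.

So we may assume that $\Gamma$ in (2) is square and invertible. Its rows $\gamma_0',\dots,\gamma_T'$ form a basis. Set $C:=\gamma_0$, and define $A$ by $\gamma_t'A=\gamma_{t+1}'$ for $t<T$ and $\gamma_T'A=0$. Then $C'A^t=\gamma_t'$, so (A1) holds and the design belongs to $\mathbb S$.

Now use the KF generator and the conditional-mean smoother. By Propositions 2 and 3, the cost does not increase, and every merit equals the $\mathrm{BI}_T$ of this CP design. ∎

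## VII. Asymptotic analysis

Fix $(A,C)$ satisfying (A1), use the KF generator, and assume:

**(A2)** $A$ has no eigenvalue on the unit circle.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $A$ outside the unit circle, with multiplicity. Since $F$ is stable, they are also the unstable eigenvalues of $\mathbb A$. A symmetric solution of $Q=\mathrm{Ric}(Q)$ is *stabilizing* if $\mathbb A-L(Q)\mathbb C'$ is stable.

### A. The steady-state system

Let the columns of $V=\begin{bmatrix}V_1\\V_2\end{bmatrix}$ be a real basis of the unstable invariant subspace of $\mathbb A$. Thus $\mathbb AV=V\Lambda$, where $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_k$. Define
$$c:=V'\mathbb C,\qquad \Omega:=\sum_{j\ge1}(\Lambda^{-j})'cc'\Lambda^{-j},\qquad \Sigma:=V\Omega^{-1}V'. \tag{10}$$
If $k=0$, take $\Sigma=0$. Put $K_e:=K(\Sigma)$, $L:=L(\Sigma)$ and $\Phi:=\mathbb A-L\mathbb C'$.

The *steady-state system* is (6) with $a_t=L\eta_t$. Its *sensitivity* $S(z)$ is the transfer function from $N$ to its measurement $\eta=e$.

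**Lemma 2.** *Under (A1) and (A2), $\Omega$ is positive definite and $\Sigma$ is a stabilizing solution of rank $k$. Moreover,*
$$K_e=DI(A)^2,\qquad S(z)=\prod_{i=1}^k\frac{z-\lambda_i}{z-\lambda_i^{-1}},\qquad |S(z)|=DI(A)\ \text{ for }|z|=1 .$$

**Proof:** The case $k=0$ is trivial, so let $k\ge1$. The kernel of $\Omega$ is invariant under $\Lambda^{-1}$. If it were nonzero, it would contain a complex eigenvector $\xi$ of $\Lambda$ with $c'\xi=0$. Then $(x,s):=V\xi\ne0$ would satisfy, for some $|\lambda|>1$,
$$Ax=\lambda x,\qquad GC'x+Fs=\lambda s,\qquad C'x+H's=0 .$$
The last two equations give $(F-GH')s=\lambda s$, so $s=0$. Then $C'x=0$, and (A1) forces $x=0$. This contradiction shows that $\Omega>0$, and so $\Sigma$ has rank $k$.

The remaining claims come from the identity
$$\Lambda'\Omega\Lambda=\Omega+cc', \tag{11}$$
which is immediate from (10). Taking determinants gives $DI(A)^2=1+c'\Omega^{-1}c=K_e$. Taking inverses gives
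$$\Lambda^{-1}\Omega^{-1}(\Lambda^{-1})'=\Omega^{-1}-\Omega^{-1}cc'\Omega^{-1}/K_e .$$
Multiply on the left by $V\Lambda$ and use $L=V\Lambda\Omega^{-1}c/K_e$. The result is
$$V\Omega^{-1}(\Lambda^{-1})'=\Phi\,V\Omega^{-1}. \tag{12}$$
Multiplying (12) on the right by $\Lambda'V'=V'\mathbb A'$ gives $\Sigma=\Phi\Sigma\mathbb A'=\mathrm{Ric}(\Sigma)$.

By (12), $\Phi$ preserves the range of $V$ and has eigenvalues $\lambda_i^{-1}$ there. Since $L$ lies in that range, $\Phi$ and $\mathbb A$ induce the same map on the quotient space, and this map is stable by (A2). Hence $\Phi$ is stable, and
$$S(z)=\frac1{1+\mathbb C'(zI-\mathbb A)^{-1}L}=\frac{\det(zI-\mathbb A)}{\det(zI-\Phi)}=\prod_{i=1}^k\frac{z-\lambda_i}{z-\lambda_i^{-1}} .$$
On the unit circle, $|z-\lambda|=|\lambda|\,|z-\bar\lambda^{-1}|$. The nonreal $\lambda_i$ occur in conjugate pairs, so $|S|=DI(A)$ there. ∎

### B. Convergence and the limiting quantities

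**Proposition 5.** *Assume (A1) and (A2), and use the KF generator.*

*i) $\Sigma_t\to\Sigma$, and $\Sigma$ is the only stabilizing solution. Consequently $L_t\to L$, $K_{e,t}\to K_e$, and the law of $(\mathbb X_t,u_t,e_t,y_t)$ converges to its stationary law under the gain $L$.*

*ii) The power tends to $\mathbb D'\Sigma\mathbb D$. With $\mathcal H(e)$ denoting the entropy rate of the innovations,*
$$\begin{aligned}\lim_{T\to\infty}\frac{I(W;y^T)}{T+1}&=\mathcal H(e)-\tfrac12\log2\pi e=\tfrac12\log(1+\mathbb C'\Sigma\mathbb C)\\&=\log DI(A)=\int_{-1/2}^{1/2}\log|S(e^{j2\pi\theta})|\,d\theta\\&=\lim_{T\to\infty}\frac{\log\det\mathcal I_T}{2(T+1)}=-\lim_{T\to\infty}\frac{\log\det\mathrm{MMSE}_T}{2(T+1)}=-\lim_{T\to\infty}\frac{\log\det\mathrm{CRB}_T}{2(T+1)} .\end{aligned}$$

*Remark 3.* The classical convergence proof [13] bounds $\Sigma_t$ below by the Riccati recursion started at zero. Here there is no process noise, so that recursion stays at zero. Inequality (15) below takes its place.

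**Proof:** i) *Upper bound, from control.* Let $Q$ be a stabilizing solution, and put $\Phi_Q:=\mathbb A-L(Q)\mathbb C'$. By (8), $Q=\Phi_QQ\Phi_Q'+L(Q)L(Q)'$, so $Q\ge0$. For any $P\ge0$, (8) with $\ell=L(Q)$ then gives
$$\mathrm{Ric}(P)-Q\le\Phi_Q(P-Q)\Phi_Q'. \tag{13}$$
Iterating with $Q=\Sigma$, we obtain
$$\Sigma_t\le\Sigma+\Phi^t(\Sigma_0-\Sigma)(\Phi^t)', \tag{14}$$
and the right side tends to $\Sigma$. If $P$ and $Q$ are both stabilizing solutions, iterating (13) gives $P\le Q$. By symmetry, $P=Q$.

*Lower bound, from estimation.* Let $R$ be any matrix for which $R'J_tR$ is invertible. Then $J_t^{1/2}R(R'J_tR)^{-1}R'J_t^{1/2}$ is an orthogonal projection, and so is at most $I$. By (7),
$$\Sigma_t\ge(M_tR)\,(R'J_tR)^{-1}(M_tR)'. \tag{15}$$
The right side is the CRB for the state when the message is confined to the range of $R$.

Choose $R=R_t:=V_1\Lambda^{-t}$. Since $M_0V_1=V-\begin{bmatrix}0\\V_2\end{bmatrix}$, we have
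$$M_\tau R_t=V\Lambda^{\tau-t}-\begin{bmatrix}0\\F^\tau V_2\end{bmatrix}\Lambda^{-t}.$$
Taking $\tau=t$ shows that $M_tR_t\to V$. Multiplying by $\mathbb C'$ gives
$$h_\tau'R_t=c'\Lambda^{\tau-t}-H'F^\tau V_2\Lambda^{-t}.$$
Over $0\le\tau<t$, the Gram matrix of the first terms is the $t$th partial sum of $\Omega$. The squared norms of the second terms sum to at most $\|\Lambda^{-t}\|^2\sum_{\tau\ge0}\|H'F^\tau V_2\|^2$, which tends to $0$. Also $R_t\to0$. By the Cauchy–Schwarz inequality,
$$R_t'J_tR_t=R_t'R_t+\sum_{\tau<t}(h_\tau'R_t)'(h_\tau'R_t)\longrightarrow\Omega>0 .$$
So (15) applies for large $t$, and its right side tends to $V\Omega^{-1}V'=\Sigma$. Together with (14), this proves $\Sigma_t\to\Sigma$.

The gains and innovation variances converge by continuity. The vector $\hat s_t=\sum_{j=1}^tF^{j-1}L_{2,t-j}e_{t-j}$ is a sum of independent terms, so its covariance converges by dominated convergence. It is independent of $(\mathbb X_t,N_t)$. The Gaussian law of $(\mathbb X_t,\hat s_t,N_t)$ therefore converges, and the limit is invariant under the limiting recursion. The signals $u_t$, $e_t$ and $y_t=H'\hat s_t+e_t$ are fixed linear functions of this vector.

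ii) Take Cesàro means in Proposition 3 and apply Lemma 2. The innovations are independent and Gaussian, so $\mathcal H(e)=\frac12\log(2\pi eK_e)$. The integrand of the BI is the constant $\log DI(A)$. ∎

## VIII. Conclusions and future work

For the channel (1) and a linear encoder with a Gaussian message, the matrix $J_t$ determines the rate, the CRB and the least power. Under (A1) and (A2), the equivalence of estimation and control also yields the steady state, since each problem supplies one side of the squeeze.

The lower bound does not use (A2). The upper bound does, because $\Phi$ retains any eigenvalue of $A$ on the unit circle. It would be useful to have an equally short upper bound in that case, which is also excluded in [1].

## Appendix: The sensitivity function in the Bode integral

In [1, Sec. IX-B], $S$ is described as the sensitivity of the steady-state control system, whose measurement is $e$. That is the function in Proposition 5. The formula printed there, however, is $S=Y/N$, with the channel output in the numerator. With that definition the Bode identity can fail.

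Let $L_2$ be the lower block of $L$. By (9) with constant gains,
$$\frac{Y(z)}{N(z)}=\big(1+H'(zI-F)^{-1}L_2\big)S(z)=\frac{\det(zI-F+L_2H')}{\det(zI-F)}\,S(z).$$
Jensen's formula states that $\int_{-1/2}^{1/2}\log|e^{j2\pi\theta}-\mu|\,d\theta=\log\max(1,|\mu|)$ for every complex $\mu$. Under (A1) and (A2) it gives
$$\int_{-1/2}^{1/2}\log\Big|\frac YN(e^{j2\pi\theta})\Big|\,d\theta=\log DI(A)+\log DI(F-L_2H').$$
So the printed version holds exactly when $F-L_2H'$ has no eigenvalue outside the unit circle.

The extra term can be positive. Take $A=2$, $C=1$, $F=0$, $G=-7/8$ and $H=1$, which satisfy all the assumptions of [1]. Then
$$V=\begin{bmatrix}1\\-7/16\end{bmatrix},\qquad c=\frac9{16},\qquad \Omega=\frac{c^2}3,\qquad K_e=4,\qquad L=\begin{bmatrix}8/3\\-7/6\end{bmatrix}.$$
Hence $F-L_2H'=7/6$. The information rate is $\log2$, whereas the integral of $\log|Y/N|$ is $\log(7/3)$.

The finite-horizon identities are unaffected, because the map from $e^T$ to $y^T$ is triangular with determinant one. See [16] for a study of this gap between determinants and logarithmic integrals for non-minimum-phase filters.

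## References

[1] J. Liu and N. Elia, "Convergence of fundamental limitations in feedback communication, estimation, and feedback control over Gaussian channels," arXiv:0910.0320, 2009.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, pp. 172–182, 1966.

[3] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, pp. 37–43, 1989.

[4] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, pp. 1477–1488, 2004.

[5] S. Yang, A. Kavčić, and S. Tatikonda, "On the feedback capacity of power-constrained Gaussian noise channels with memory," *IEEE Trans. Inf. Theory*, vol. 53, pp. 929–954, 2007.

[6] K. Gallivan, X. Rao, and P. Van Dooren, "Singular Riccati equations stabilizing large-scale systems," *Linear Algebra Appl.*, vol. 415, pp. 359–372, 2006.

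[7] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[8] J. Su and G. Han, "Feedback capacity of ARMA Gaussian channels: A Hermite interpolation approach," arXiv:2612.26803, 2026.

[9] S. Fang and Q. Zhu, "Feedback capacity and a variant of the Kalman filter with ARMA Gaussian noises: Explicit bounds and feedback coding design," arXiv:2001.03108, 2020.

[10] C. E. de Souza, M. R. Gevers, and G. C. Goodwin, "Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices," *IEEE Trans. Autom. Control*, vol. 31, pp. 831–838, 1986.

[11] M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, "Degenerate Kalman filter error covariances and their convergence onto the unstable subspace," *SIAM/ASA J. Uncertain. Quantif.*, vol. 5, pp. 304–333, 2017.

[12] J. B. Rawlings, T. Quah, and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: An optimization perspective," arXiv:2609.18925, 2026.

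[13] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[14] O. Sabag, V. Kostina, and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," arXiv:2106.01994, 2021.

[15] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069, 2026.

[16] M. S. Derpich, M. Müller, and J. Østergaard, "The entropy gain of linear time-invariant filters and some of its implications," arXiv:1512.03655, 2015.
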